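# Variable Selection without Misfit: Rate-Optimal Thresholds for Any Design in Linear Models with Sub-Gaussian Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A selected model is a misfit if it both includes a null predictor and omits an active one. Dziak and Li (2006) observed that penalized generalized estimating equations misfit less often than best-subset criteria, and left the reason open. We study misfit in linear marginal models with a fixed design and a fixed working covariance. For small normal errors and a strongly convex criterion, continuity gives such an advantage at a fixed parameter, but not uniformly in the parameter.

Our main result characterizes, for every design, the smallest worst-case misfit probability of a selector with prescribed detection thresholds. It holds up to universal constants and a factor of about two in the sparsity. The errors range over all sub-Gaussian laws, including laws with dependence between subjects. The answer is obtained by choosing one linear unbiased estimator of each coefficient in each candidate model, so as to minimize their joint tail probability. For independent normal errors, and sparse eigenvalues bounded below, we find the thresholds explicitly within logarithmic factors.

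## 1 Introduction

Dziak and Li (2006) compared variable selection methods for the generalized estimating equations (GEE) of Liang and Zeger (1986). They classified each selected model as correct, overfit, underfit or misfit. An overfit model still contains every active predictor, and an underfit model contains only active ones. A misfit model supports neither statement. In their simulations the LASSO and SCAD misfit less often than best-subset criteria, and they suggested multicollinearity as a possible cause.

Two questions follow. Why should a continuous penalty help? How rarely can any method misfit on a given design while still finding the effects of interest? The second question cannot be settled by an oracle property in the sense of Fan and Li (2001). That property concerns fixed coefficients, whereas misfit is driven by coefficients near the limit of detection (cf. Leeb and Pötscher, 2005).

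Section 2 answers the first question in a small-noise limit with normal errors. Section 3 answers the second for sub-Gaussian errors of unrestricted dependence, up to constant factors in the misfit probability, the thresholds and the sparsity. That result imposes no rank, eigenvalue or incoherence condition on the design. Section 3 also shows that, on every design with $N$ observations and at least $2N$ standardized predictors, protection against misfit becomes costly once the sparsity substantially exceeds $\sqrt N$. This last conclusion needs only independent normal errors.

## 2 Misfit under Penalized Criteria

### 2.1 Notation

Subject $i=1,\dots,n$ supplies $J_i$ responses, and $N=\sum_i J_i$. With the identity link and fixed working covariances $\mathbf V_i$, GEE is generalized least squares. Multiplying each subject's data by $\mathbf V_i^{-1/2}$ and stacking gives

$$y=X\beta+\varepsilon. \tag{1}$$

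Here $X$ is a fixed $N\times d$ matrix with columns $x_1,\dots,x_d$, and $d\ge2$. Let $\mathcal A=\{j:\beta_j\ne0\}$, and call $\beta$ *$s$-sparse* if $|\mathcal A|\le s$.

A *selector* is a possibly randomized rule that returns a set $S\subseteq\{1,\dots,d\}$. It *misfits* if $S\not\subseteq\mathcal A$ and $\mathcal A\not\subseteq S$. Throughout, $g\sim N(0,I_N)$, $e_j$ is a coordinate vector, and $c,C,K$ are positive universal constants.

We call $\varepsilon$ *$\sigma$-sub-Gaussian* if

$$E\exp(v^T\varepsilon)\le\exp(\sigma^2\|v\|^2/2)\quad\text{for all }v. \tag{2}$$

This does not require a correct working covariance. For example, it holds for independent subjects with normal errors whose true covariances satisfy $\boldsymbol\Sigma_i\preceq\sigma^2\mathbf V_i$.

### 2.2 Continuous and Discrete Penalties

In the rest of this section the columns have unit length, and $S$ is the support of a minimizer of

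$$\tfrac12\|y-Xb\|^2+\sum_j p(|b_j|). \tag{3}$$

The LASSO has $p'=\lambda$. SCAD has $p'(x)=\min\{\lambda,(a\lambda-x)_+/(a-1)\}$ with $a>2$. Best-subset selection has $p(x)=\frac12\lambda^2 I(x\ne0)$. All three have threshold $\lambda$ in an orthonormal design.

**Proposition 2.1** *(Misfit at a fixed parameter)* Let $\varepsilon=\sigma g$, and let $\sigma\to0$ with $X$, $\beta$ and $\lambda$ fixed.

(a) Use the LASSO with $X^TX\succ0$, or SCAD with $X^TX\succ(a-1)^{-1}I$. Suppose that $\beta\neq0$ and that $S=\mathcal A$ for all $y$ near $X\beta$. Then $\Pr(\text{misfit}\mid S\ne\mathcal A)\to0$.

(b) Use best-subset selection with $d=2$, $\frac12<x_1^Tx_2<1$ and $\beta=(2\lambda,0)^T$. Then $\Pr(\text{misfit}\mid S\ne\mathcal A)\to1$.

Thus the most likely error of these continuous estimators is a pure inclusion or a pure deletion. A discrete criterion can exchange two predictors in one jump. This gives a structural reason for the pattern reported by Dziak and Li, although it does not cover their data-driven tuning. All proofs are in Section 3.6.

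### 2.3 Lack of Uniformity

Let $x_1,x_2,x_3$ be orthonormal, and let $x_4$ have inner products $0.6$, $0.6$ and $0$ with them. Take $\beta=0.9\lambda\,(1,1,1,0)^T$ and $\varepsilon=\sigma g$. If $\lambda/\sigma\to\infty$, then with probability approaching one, $|x_j^Ty|<\lambda$ for $j\le3$ and $x_4^Ty>\lambda$.

On that event the third predictor is deleted, since it is orthogonal to the others. A minimizer of (3) with $b_4=0$ would have to be $b=0$, and the fit using $x_4$ alone does better. So the fourth predictor is included. All three criteria therefore misfit with probability approaching one.

## 3 Selection without Misfit

We now require a small misfit probability at every $s$-sparse $\beta$, however small its nonzero entries.

### 3.1 Measuring Multicollinearity

Suppose $j\in T\subseteq\{1,\dots,d\}$. The statistic $u_{j,T}^Ty$ is unbiased for $\beta_j$ in model $T$ if

$$u_{j,T}^TXb=b_j\quad\text{for every }b\text{ supported in }T. \tag{4}$$

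The GEE estimate in model $T$, under any fixed working covariance, is an example.

Fix $t\in(0,\infty]^d$. A *system of order $s$* is a choice $U$ of one such vector for each pair $(j,T)$ with $j\in T$, $|T|\le s$ and $t_j<\infty$. Define

$$M_U(v)=\max_{j,T}\frac{|u_{j,T}^Tv|}{t_j},\qquad \alpha_s(t)=\min_U\Pr\{M_U(g)>1\}. \tag{5}$$

An empty maximum is zero, and $\alpha_s(t)=1$ if no system exists. For a single predictor and $0<\alpha<1$, define

$$\omega_j(s,\alpha)=\min_{(u_{j,T})}\Big\{\text{the }(1-\alpha)\text{ quantile of }\max_{T\ni j,\,|T|\le s}|u_{j,T}^Tg|\Big\}, \tag{6}$$

with the value $\infty$ if (4) has no solution for some such $T$. Both minima are attained, because minimizing sequences are bounded and Fatou's lemma applies.

If $X$ has full column rank, then $\omega_j(d,\alpha)=z_{\alpha/2}[(X^TX)^{-1}]_{jj}^{1/2}$. Indeed, the full-model least squares vector is the shortest admissible choice for the full model, and it also serves for every submodel. So (6) extends the usual Wald critical value to sparse and singular problems.

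It is essential that the estimators be chosen jointly. Let $x_1,\dots,x_{d-1},z$ be orthonormal and put

$$x_d=\{2(d-1)\}^{-1/2}\sum_{k<d}x_k+z/\sqrt2 .$$

The full-model estimate of $\beta_d$ has standard error $\sqrt2$. In contrast, the least squares error in the model $\{d\}\cup\{k<d:x_k^Tg<0\}$ is of order $\sqrt d$. Using the most efficient estimator in each model can therefore lose a factor of order $\sqrt d$ in (6).

### 3.2 An Optimal Selector

Take a system attaining $\alpha_{2s+1}(t)$. For each $j$ with $t_j<\infty$, put

$$\tilde\beta_j=\min_{|A|\le s}\ \max_{|B|\le s}\ u_{j,\,A\cup B\cup\{j\}}^Ty,\qquad \hat S=\{j:t_j<\infty,\ |\tilde\beta_j|>K\sigma t_j\}. \tag{7}$$

The constant $K$ is that of Lemma 3.1 below. One may take $K=1$ for normal errors.

**Theorem 3.1** *(Attainability)* Let $X$ be arbitrary and suppose $\alpha_{2s+1}(t)\le\alpha$, where $0<\alpha\le1/4$. For every $s$-sparse $\beta$ and every $\sigma$-sub-Gaussian error, with probability at least $1-\alpha$,

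$$\{j:|\beta_j|>2K\sigma t_j\}\subseteq\hat S\subseteq\mathcal A .$$

The empty model and the full model never misfit, so a lower bound must exclude them. Given $\tau\in(0,\infty]^d$, say that a selector *detects $\tau$* if

$$\Pr(j\in S,\ |S|\le d/2)\ge\tfrac12$$

whenever $\beta$ is $s$-sparse, $|\beta_j|\ge\tau_j$ and the error is $\sigma$-sub-Gaussian. Let $R(s,\tau)$ be the infimum, over selectors that detect $\tau$, of the worst misfit probability over $s$-sparse $\beta$ and $\sigma$-sub-Gaussian errors. Put $R=1$ if there is no such selector.

**Theorem 3.2** *(Optimal misfit probability)* For every $X$, every $\tau$ and every $1\le s\le d/2$,

$$\frac14\,\alpha_s\Big(\frac{\sqrt2\,\tau}{\sigma}\Big)\ \le\ R(s,\tau)\ \le\ \alpha_{2s+1}\Big(\frac{\tau}{3K\sigma}\Big).$$

The upper bound is asserted when its right-hand side is at most $1/4$.

A minimax bound leaves open whether some selector does much better at particular parameter values, as oracle estimators do. The next theorem excludes this. It asks the competitor to control misfit only under independent normal errors.

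**Theorem 3.3** *(No superefficiency)* Let $X$ and $\beta$ be arbitrary, let $0<\alpha<1$, and suppose

$$0<|\beta_j|\le\sigma\,\omega_j(s,\alpha)/4 .$$

There is a $(\sigma/\sqrt8)$-sub-Gaussian vector $\xi$, independent of $g$, with the following property. Suppose a selector misfits with probability at most $\alpha$ at every $(|\mathcal A|+s-1)$-sparse coefficient vector when $\varepsilon=\sigma g$. Then, at $\beta$ with $\varepsilon=\sigma g+\xi$,

$$\Pr(j\in S,\ k\notin S)\le(2\alpha)^{1/4}\quad\text{for every }k\ne j. \tag{8}$$

The disturbance $\xi$ has mean zero and raises the variance of any linear contrast by at most one eighth. It may be dependent across subjects. By (8), the selector can seldom keep $j$ except by keeping nearly everything. In particular, $\Pr(S=\mathcal A)\le(2\alpha)^{1/4}$ unless $\mathcal A$ is the full model.

**Corollary 3.1** *(One selector for all parameter values)* Let $0<\alpha\le\min(1/4,1/d)$, and put $\tau_j^*=\sigma\,\omega_j(2s+1,\alpha)$. Let the errors range over all $\sigma$-sub-Gaussian laws.

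(a) One selector satisfies $\{j:|\beta_j|>C\tau_j^*\}\subseteq\hat S\subseteq\mathcal A$ with probability at least $1-\alpha$, at every $s$-sparse $\beta$.

(b) Suppose a selector misfits with probability at most $\alpha$ at all $3s$-sparse vectors. Then for every $s$-sparse $\beta$ and every $j$ with $0<|\beta_j|\le\tau_j^*/5$, (8) holds under some error law in the class.

When all active coefficients exceed $C\tau_j^*$, refitting GEE on $\hat S$ gives the oracle estimate with probability at least $1-\alpha$. When some do not, $\hat S$ errs only by underfitting, with the same probability.

### 3.3 Independent Normal Errors

The lower bounds above use dependence between subjects. We next take $\varepsilon=\sigma g$, which corresponds to independent normal subjects and a correct working correlation. Define

$$m_j(s)=\max\{\delta_j:\|\delta\|_1\le s,\ \|X\delta\|\le1\}=\min_u\{\|u\|+s\|X^Tu-e_j\|_\infty\}. \tag{9}$$

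The two expressions agree by the minimax theorem, applied to $u^Tv+\delta^T(e_j-X^Tu)$ with $\|v\|\le1$ and $\|\delta\|_1\le s$.

**Theorem 3.4** *(Explicit thresholds)* Suppose the columns of $X$ have unit length, $s\ge2$, $0<\alpha\le1/4$ and $\varepsilon=\sigma g$.

(a) If $X_T^TX_T\succeq\kappa I$ for all $|T|\le2s+1$, where $\kappa>0$, then

$$\omega_j(2s+1,\alpha/d)\le C\kappa^{-1}\sqrt{\log(d/\alpha)}\;m_j(s).$$

(b) Suppose a selector misfits with probability at most $\alpha$ at every $s$-sparse vector. For each $j$ and each $0<b\le c\,\sigma m_j(s)/\sqrt{\log s}$, there is an $s$-sparse $\beta$ with $\beta_j=b$ at which

$$\Pr(j\in S,\ |S|\le d/2)\le2\alpha+\tfrac14 .$$

(c) Fewer than $2N$ predictors have $m_j(s)<s/(2\sqrt N)$.

Parts (b) and (c) need no eigenvalue condition. For small $\alpha$ and $\kappa$ bounded below, (a), (b) and Theorem 3.1 show that the optimal threshold for predictor $j$ is $\sigma m_j(s)$, within logarithmic factors.

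If $d\ge2N$, then (b) and (c) show that a selector with small worst-case misfit probability must miss some coefficients of order $\sigma s/\sqrt{N\log s}$, unless it keeps over half of the predictors. The familiar threshold $\sigma\sqrt{2\log d}$ is therefore out of reach on every such design when $s^2\gg N\log s\log d$.

### 3.4 Comparison with Earlier Work

Existing guarantees mostly concern a particular method under conditions on the design or the signal.

- Wainwright (2009) excludes false inclusions by the LASSO under an irrepresentable condition.
- Loh and Wainwright (2017) remove that condition for SCAD, assuming restricted curvature and a minimum signal.
- Guo, Zhu, and Fan (2020) and Zhu and Wu (2021) give margin conditions for best-subset selection.
- Su, Bogdan, and Candès (2017) show that true and false inclusions interleave on the LASSO path under linear sparsity.

Theorems 3.2 and 3.3 instead compare all selectors on any given design.

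The closest general theory concerns estimation of a linear functional over a union of convex sets (Cai and Low, 2004; Juditsky and Nemirovski, 2020). The min–max combination in (7) is essentially that of Juditsky and Nemirovski. In those papers the pairwise estimators are optimized separately. Their general upper and lower bounds differ by the square root of the logarithm of the number of sets, which here is of order $\sqrt{s\log(ed/s)}$. Joint optimization removes this gap for the class (2), at the cost of a constant factor in the sparsity. Simultaneous critical values for least squares estimates across submodels were studied by Berk et al. (2013).

The duality between large convex sets and sub-Gaussian distributions behind Lemma 3.2 appears in discrepancy theory (Dadush, Garg, Lovett, and Nikolov, 2019). Our version treats constraints of the form (4) and retains the tail probability.

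Program (9) is a form of the bias correction of Zhang and Zhang (2014) and Javanmard and Montanari (2014). Its optimality under an $L_1$ constraint belongs to the theory of Donoho (1994); see also Armstrong, Kolesár, and Kwon (2020). Theorem 3.4(b) obtains it under exact sparsity, for each fixed design. Cai and Guo (2017) found a $\sqrt N$ barrier for confidence intervals in random designs with unknown covariance. Here the design is fixed and known, and the unfavorable $\beta$ may depend on it. Our proof uses two nearly indistinguishable priors, in the manner of Lepski, Nemirovski, and Spokoiny (1999).

### 3.5 Summary

For sub-Gaussian errors, the effect of multicollinearity on misfit is measured by (5), and the selector (7) is optimal up to the stated constants. The results assume a linear mean, a fixed working covariance, and known upper bounds $s$ and $\sigma$. Computing (7) requires enumerating subsets. We have not determined whether the lower bound of Theorem 3.2 persists on arbitrary designs when subjects must be independent.

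### 3.6 Proofs

#### Proof of Proposition 2.1

(a) Criterion (3) is strongly convex. Its minimizer $\hat\beta(y)$ is therefore Lipschitz in $y$, as is the minimizer with any set of coefficients fixed at zero. Write $r_j(y)=x_j^T\{y-X\hat\beta(y)\}$. The optimality conditions are $|r_j|\le\lambda$ if $\hat\beta_j=0$, and $r_j=p'(|\hat\beta_j|)\operatorname{sgn}\hat\beta_j$ otherwise.

Let $\mu=X\beta$, and let $\rho$ be the distance from $\mu$ to the error set $\{y:S\ne\mathcal A\}$. Then $\rho>0$ by assumption, and $\rho<\infty$ because $y=0$ selects nothing.

Every point of the error set is a limit of interior points. Indeed, $\{\hat\beta_j\ne0\}$ is open. Also, $\hat\beta_i=0$ exactly when the residual from the fit without $i$ has inner product at most $\lambda$ with $x_i$, in absolute value. Moving $y$ along the part of $x_i$ orthogonal to the other columns leaves that fit unchanged, and can make the inequality strict. It follows that, for each $\eta>0$ and all small $\sigma$,

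$$\Pr(S\ne\mathcal A)\ge\exp\{-(\rho+\eta)^2/(2\sigma^2)\}.$$

It thus suffices to show that the misfit set lies at distance greater than $\rho$ from $\mu$.

Suppose instead that $y^*$ is a limit of misfit points and $\|y^*-\mu\|=\rho$. Along a subsequence, a fixed $i\in\mathcal A$ is deleted and a fixed $j\notin\mathcal A$ is included. By continuity, $\hat\beta$ is supported in $\mathcal A$ on the closed ball of radius $\rho$ about $\mu$. Hence $\hat\beta_i(y^*)=0$ and $|r_j(y^*)|=\lambda$.

On that ball, $\hat\beta$ depends only on $Py$, where $P$ projects onto the columns in $\mathcal A$. So $\hat\beta_i(Py^*)=0$. The open ball contains no error point, and therefore $y^*=Py^*$.

Let $e$ be the unit vector along $(I-P)x_j$. For $0<\eta<1$, the points

$$y_\pm=\mu+(1-\eta^2)(y^*-\mu)\pm\eta\rho e$$

lie in the open ball, so $|r_j(y_\pm)|\le\lambda$. But

$$r_j(y_\pm)=r_j(y^*)\pm\eta\rho\|(I-P)x_j\|+O(\eta^2).$$

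For small $\eta$, one of these exceeds $\lambda$ in absolute value, a contradiction.

(b) If $\|y-\mu\|<\lambda$, then $\{1\}$ beats both the empty and the full model. The hyperplane $x_1^Ty=x_2^Ty$ lies at distance $\lambda\{2(1-x_1^Tx_2)\}^{1/2}<\lambda$ from $\mu$, and just beyond its nearest point $\{2\}$ is selected. So an open set of misfit points is strictly closer to $\mu$ than any other error. ∎

#### Two Lemmas

**Lemma 3.1** *(Tails)* Let $M(v)=\max_u|u^Tv|$ over a finite set of vectors, and suppose $\Pr\{M(g)>1\}\le\alpha$ with $0<\alpha\le1/4$. Then $\Pr\{M(g)>C\}\le\alpha^2$. Moreover, $\Pr\{M(\varepsilon)>K\sigma\}\le\alpha$ for every $\sigma$-sub-Gaussian $\varepsilon$. For normal $\varepsilon$ one may take $K=1$.

*Proof.* Let $\rho=\max\|u\|$. The longest vector alone gives $\rho z_{\alpha/2}\le1$, so $\rho\sqrt{\log(2/\alpha)}\le C$. The median of $M(g)$ is at most one, so Gaussian concentration gives $\Pr\{M(g)>1+r\rho\}\le e^{-r^2/2}$. This proves the first claim and shows that $EM(g)\le C$.

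Generic chaining and Talagrand's majorizing measure theorem (Vershynin, 2018, Theorems 8.5.5 and 8.6.1) give, under (2) and for all $r\ge0$,

$$\Pr\big[M(\varepsilon)>C\sigma\{EM(g)+r\rho\}\big]\le2e^{-r^2}.$$

Take $r^2=\log(2/\alpha)$ for the second claim. A normal error satisfying (2) is centered with covariance at most $\sigma^2I$. It then gives every symmetric convex set at least the probability that $\sigma g$ does (Anderson, 1955). ∎

The next lemma is the main step. It turns the optimality condition for a system into a sparse signal that resembles noise.

**Lemma 3.2** *(Least favorable signal)* Suppose $0<\alpha\le\alpha_s(t)$. There is a finitely valued random pair $(j^*,\delta)$, with $\delta$ $s$-sparse and $\delta_{j^*}=t_{j^*}<\infty$, such that

$$1-\alpha+\alpha E\cosh(v^TX\delta)\le\exp(\|v\|^2/2)\quad\text{for all }v. \tag{10}$$

*Proof.* If no system exists, then for some pair $(j,T)$ there is a $\delta$ supported in $T$ with $X\delta=0$ and $\delta_j=t_j$. This $\delta$ satisfies (10).

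Otherwise $\alpha<1$. Index the pairs by $\ell=(j,T)$ and write $w_\ell=u_{j,T}/t_j$. Consider the families of measurable functions $\phi_\ell$ for which $\psi=\sum_\ell|\phi_\ell|$ satisfies $\psi\le1$ and $E\psi(g)\le\alpha$. They form a weakly compact convex subset of $L^2$. Hence

$$\mathcal C=\big\{(E[g\,\phi_\ell(g)])_\ell\big\}$$

is compact and convex. Let $H(U)=\max_{\gamma\in\mathcal C}\sum_\ell w_\ell^T\gamma_\ell$.

For any system, $M=M_U(g)$ has a continuous distribution function that is strictly increasing on $[0,\infty)$. Let $q$ be its $(1-\alpha)$ quantile. Since $\Pr(M>1)\ge\alpha_s(t)\ge\alpha$, we have $q\ge1$. For any admissible $\phi$,

$$E\sum_\ell\phi_\ell\,w_\ell^Tg\ \le\ E\psi M\ \le\ E(M-q)_++q\alpha. \tag{11}$$

Equality is attained by putting $\phi_\ell=\operatorname{sgn}(w_\ell^Tg)I(M>q)$ at one maximizing index, and zero at the others. So $H(U)$ equals the right-hand side of (11). Moreover, every maximizing $\phi$ satisfies, almost surely,

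$$\psi=I(M>q),\qquad \phi_\ell\,w_\ell^Tg=|\phi_\ell|M\ge|\phi_\ell|. \tag{12}$$

The function $H$ is convex, and it is coercive because $H(U)\ge\alpha EM$. It therefore has a minimizer on the affine space of systems. At the minimizer some subgradient $\gamma$ is orthogonal to all feasible directions. By (4), those directions add to $w_\ell$ any vector orthogonal to the columns of $X_T$. Thus $\gamma_\ell$ lies in the column space of $X_T$.

A subgradient of a support function is a maximizing point of the set. So $\gamma_\ell=E[g\phi_\ell]$ for some $\phi$ satisfying (12).

Put $a_\ell=E|\phi_\ell|$, so that $\sum_\ell a_\ell=\alpha$. When $a_\ell>0$, write $\gamma_\ell/a_\ell=X\delta^\ell$ with $\delta^\ell$ supported in $T$. By (4) and (12),

$$\delta^\ell_j/t_j=w_\ell^T\gamma_\ell/a_\ell\ge1 .$$

By Jensen's inequality, $a_\ell\cosh(v^TX\delta^\ell)\le E[|\phi_\ell|\cosh(v^Tg)]$. Also $1-\alpha\le E[(1-\psi)\cosh(v^Tg)]$. Adding these inequalities gives

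$$1-\alpha+\sum_\ell a_\ell\cosh(v^TX\delta^\ell)\le\exp(\|v\|^2/2).$$

Multiplying $\delta^\ell$ by $t_j/\delta_j^\ell\in(0,1]$ cannot increase the left-hand side. After doing so, choose $\ell$ with probability $a_\ell/\alpha$. ∎

#### Proof of Theorem 3.1

If $A=\mathcal A$ or $B=\mathcal A$, then by (4) the statistic in (7) is within $t_jM_U(\varepsilon)$ of $\beta_j$. Taking $A=\mathcal A$ bounds $\tilde\beta_j$ above. Taking $B=\mathcal A$ for each $A$ bounds it below. Hence $|\tilde\beta_j-\beta_j|\le t_jM_U(\varepsilon)$ for all $j$ with $t_j<\infty$.

By Lemma 3.1, $M_U(\varepsilon)\le K\sigma$ with probability at least $1-\alpha$. Both inclusions hold on that event. ∎

#### Proof of Theorem 3.2

The upper bound follows from Theorem 3.1 with $t=\tau/(3K\sigma)$, since $\hat S\subseteq\mathcal A$ implies $|\hat S|\le d/2$.

For the lower bound, put $t=\sqrt2\tau/\sigma$ and $\alpha=\alpha_s(t)$. We may assume $\alpha>0$. Take $\delta$ from Lemma 3.2. Let $\xi=0$ with probability $1-\alpha$, and otherwise let $\xi=\pm X\delta$ with a random sign. By (10), $\xi$ is $1$-sub-Gaussian. With $g$ independent of $\xi$, the error $\varepsilon=\sigma(g+\xi)/\sqrt2$ is therefore $\sigma$-sub-Gaussian.

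Let $S$ detect $\tau$, and let $\beta=0$. With probability $\alpha$, the data come from the model with coefficients $\pm\sigma\delta/\sqrt2$ and error $\sigma g/\sqrt2$. These coefficients are $s$-sparse, and entry $j^*$ has magnitude $\tau_{j^*}$. Consequently $\Pr(1\le|S|\le d/2)\ge\alpha/2$. Averaging over $k$ gives an index with

$$\Pr(S\ne\emptyset,\ k\notin S)\ge\alpha/4 .$$

Now take $\beta=\eta e_k$ with $\eta\neq0$. The displayed event is then a misfit. The error has an independent normal component, so the law of $y$ is continuous in total variation. Let $\eta\to0$. ∎

#### Proof of Theorem 3.3

We first obtain a finitely valued $s$-sparse $\delta$ with $\delta_j=\beta_j$ and

$$\Lambda(v):=\log E\exp(v^TX\delta)\le\log(2/\alpha)+\sigma^2\|v\|^2/32. \tag{13}$$

If $\omega_j(s,\alpha)=\infty$, a sparse null vector of $X$ suffices. Otherwise take $t_j=\omega_j(s,\alpha)$ and $t_k=\infty$ for $k\ne j$. By (6), $\alpha_s(t)\ge\alpha$. Multiply the vector of Lemma 3.2 by $\beta_j/t_j$, whose magnitude is at most $\sigma/4$. Then (13) follows from $e^x\le2\cosh x$.

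Next we remove the additive constant in (13) by tilting. Let $v^*$ maximize $\Lambda(v)-\sigma^2\|v\|^2/16$. The maximum exists by (13) and is nonnegative, so $\sigma^2\|v^*\|^2\le32\log(2/\alpha)$. Reweight the law of $\delta$ in proportion to $\exp(v^{*T}X\delta)$. Under the new law, $X\delta$ has mean

$$\zeta=\nabla\Lambda(v^*)=\sigma^2v^*/8,\qquad \|\zeta\|^2\le\tfrac12\sigma^2\log(2/\alpha).$$

The maximality of $v^*$ gives

$$\Lambda(v^*+v)-\Lambda(v^*)-v^T\zeta\le\sigma^2\|v\|^2/16 .$$

Thus $\xi=\zeta-X\delta$ is $(\sigma/\sqrt8)$-sub-Gaussian.

Fix $k\ne j$ and let $F=\{j\in S,\ k\notin S\}$. The vector $\beta-\delta$ has entry $j$ equal to zero and at most $|\mathcal A|+s-2$ nonzero entries. After an arbitrarily small change, if necessary, its entry $k$ is nonzero, and $F$ is then a misfit. By continuity in total variation, $F$ has probability at most $\alpha$ when $y=X(\beta-\delta)+\sigma g$.

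At $\beta$ with error $\sigma g+\xi$, we have $y=X(\beta-\delta)+\zeta+\sigma g$. Given $\delta$, the likelihood ratio for the shift $\zeta$ has second moment $\exp(\|\zeta\|^2/\sigma^2)\le(2/\alpha)^{1/2}$. By the Cauchy–Schwarz inequality,

$$\Pr(F)\le\alpha^{1/2}(2/\alpha)^{1/4}=(2\alpha)^{1/4}. \qquad ∎$$

#### Proof of Corollary 3.1

For (a), take $t_j=\omega_j(2s+1,\alpha/d)$. The union bound gives $\alpha_{2s+1}(t)\le\alpha$. Since $\alpha^2\le\alpha/d$, Lemma 3.1 gives $t_j\le C\omega_j(2s+1,\alpha)$. Now apply Theorem 3.1.

For (b), apply Theorem 3.3 with $2s+1$ in place of $s$ and $\sigma\sqrt{8/9}$ in place of $\sigma$. The resulting total error is $\sigma$-sub-Gaussian, and $\sqrt{8/9}/4>1/5$. ∎

#### Proof of Theorem 3.4

(a) Let $k=2s+1$, let $u$ attain the minimum defining $m_j(k)$, and put $f=X^Tu-e_j$. The vectors

$$u_{j,T}=u-X_T(X_T^TX_T)^{-1}f_T$$

satisfy (4), and

$$|u_{j,T}^Tg|\le|u^Tg|+\kappa^{-1}k\|f\|_\infty\|X^Tg\|_\infty .$$

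With probability at least $1-(d+1)e^{-r^2/2}$, both $|u^Tg|\le r\|u\|$ and $\|X^Tg\|_\infty\le r$. Since $\kappa\le1$, the bound is then at most $r\kappa^{-1}m_j(k)$. Take $r^2=2\log\{d(d+1)/\alpha\}$, and note that $m_j(k)\le3m_j(s)$.

(b) Take $\sigma=1$ and put $\eta=b/m_j(s)$. By (9) there is a $\delta$ with $\delta_j=b$, $\|\delta\|_1\le\eta s$ and $\|X\delta\|\le\eta$. We imitate the other entries of $\delta$ by rare jumps.

Let $B=2\sqrt{\log s}$, and consider the triangle wave

$$h(\theta)=\frac{8B}{\pi^2}\sum_{l\ge0}\frac{(-1)^l}{(2l+1)^2}\sin\frac{(2l+1)\pi\theta}{2B},$$

which is familiar from the proof of Bernstein's inequality. It is $1$-Lipschitz and equals $\theta$ on $[-B,B]$. Its coefficients have absolute sum $B$. Hence $ih$ is the Fourier transform of a signed measure $\nu=\nu^+-\nu^-$ whose two parts each have mass $B/2$.

Let $\varphi$ be the standard normal density and put $f=\nu*\varphi+\varphi'$. Then $\hat f(\theta)=i\{h(\theta)-\theta\}e^{-\theta^2/2}$, which vanishes on $[-B,B]$. The Cauchy–Schwarz inequality and Plancherel's identity give

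$$\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2)\le Ce^{-B^2/4}=C/s .$$

Let $P_r$ denote convolution with the compound Poisson law of jump measure $r\nu^+$. Let $Q_r$ denote convolution with the compound Poisson law of jump measure $r\nu^-$, followed by a shift by $r$. These operators commute and are contractions on $L^1$. Also,

$$\frac{d}{dr}P_rQ_{a-r}\varphi=P_rQ_{a-r}f,$$

and therefore

$$\|P_a\varphi-Q_a\varphi\|_1\le Ca/s. \tag{14}$$

For $k\ne j$, let $w_k^\pm$ be $\operatorname{sgn}(\delta_k)$ times a compound Poisson variable with jump measure $|\delta_k|\nu^\pm$. Take these independent, and put $w_j^\pm=0$.

In $X(be_j+w^+)+g$, replace $w_k^+$ by $w_k^-+\delta_k$, one index at a time. The component of $g$ along $x_k$ is standard normal and independent of everything else. So by (14), each replacement changes the law by at most $C|\delta_k|/s$ in total variation. The final vector is $Xw^-+X\delta+g$, and dropping $X\delta$ costs at most $\eta$. Thus the laws of

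$$X(be_j+w^+)+g\qquad\text{and}\qquad Xw^-+g$$

are within $C\eta$ in total variation.

The expected number of nonzero entries of $w^\pm$ is at most $\eta sB/2$. By Markov's inequality, each of $w^\pm$ is $(s-1)$-sparse except with probability at most $\eta B/2$.

When $w^-$ is $(s-1)$-sparse, the continuity argument in the proof of Theorem 3.3 gives $\Pr(j\in S,\ k\notin S)\le\alpha$ at $w^-$, for every $k\ne j$. Summing over $k$ gives $\Pr(j\in S,\ |S|\le d/2)\le2\alpha$. It follows that, for some $(s-1)$-sparse value of $w^+$, the same event has probability at most $2\alpha+C\eta+\eta B$ at $\beta=be_j+w^+$. Since $\eta\le c/\sqrt{\log s}$, this is at most $2\alpha+1/4$ when $c$ is small enough.

(c) Take any $2N$ columns, and let $\Pi$ project onto the null space of that submatrix. Its trace is at least $N$, so $\Pi_{jj}\ge1/2$ for some $j$. The vector $\delta=\Pi e_j$ has $X\delta=0$, $\delta_j=\Pi_{jj}$ and $\|\delta\|_1\le(2N\Pi_{jj})^{1/2}$. Rescaling it gives $m_j(s)\ge s/(2\sqrt N)$. So every set of $2N$ predictors contains one that satisfies this bound. ∎
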